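# The small-noise law of offline reactivation in optimal smooth recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy recurrent networks trained to path integrate revisit their waking states when input is removed. Existing theory derives this from greedy optimization of a bound on the loss. It requires doubled noise for exact sampling, and for stationary behavior it gives reactivation no direction. We determine the offline dynamics of the *global* minimizers of the multi-step loss. Our setting is the small-noise limit, for networks of any fixed size with uniformly smooth update maps, trained to track an isometric code of position on a torus. For stationary behavior with smooth positive densities, we prove that all optimal networks reactivate as the same diffusion. For Markov behavior with randomly timed landmarks, we find its drift in closed form. For diffusive behavior with uniform error costs, the offline generator is a mixture of the waking generator and its time reversal, plus a gradient term proportional to the time between landmarks. On a ring with constant behavioral bias, sensory noise drives forward replay, while intrinsic noise combined with a symmetric peak in error cost drives reverse replay.

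## 1 Introduction

Circuits that track position or heading remain organized during rest. Head direction activity stays on its waking ring (Peyrache et al., 2015), and hippocampal activity can diffuse across a familiar arena (Stella et al., 2019). Reactivation can also be directed. Routes are replayed forward (Lee & Wilson, 2002) and backward (Foster & Wilson, 2006), and backward replay is selectively modulated by reward (Ambrose et al., 2016).

Models usually obtain these features from a dedicated mechanism or objective. Examples include plasticity with transmission delays (Reich et al., 2026), explicit fitting of a target diffusion (Nartallo-Kaluarachchi et al., 2026), and the scheduling of value updates (Mattar & Daw, 2018). Krishna et al. (2024) proposed that accurate path integration under noise is enough. They argued that a network which cancels its own noise follows the score of the waking distribution, and therefore performs Langevin sampling when its input stops.

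Their derivation assumes that the update splits into a denoiser and an integrator, that earlier errors have been removed, and that a bound on the loss is minimized one step at a time. They also leave unexplained the directed reactivation seen in their simulations. Casco-Rodriguez et al. (2026a,b) add time-dependent scores, adaptation and momentum, but keep all three assumptions. Path integration errors accumulate, so these results do not determine what a network that is optimal for the task does offline.

Here we answer that question for small noise, uniformly smooth updates, and an isometric code on a torus. We use none of the three assumptions.

- **Optimality forces reactivation.** For stationary behavior with smooth positive densities, all optimal networks share one offline diffusion (Theorem 1). For Markov behavior with randomly timed landmarks, its drift is explicit (Theorem 2).
- **Waking occupancy does not determine what is sampled.** The likelihood of standing still at each location also enters. When this likelihood and the error cost are uniform and Markov behavior is reversible, the noise factor needed for faithful sampling tends to 1 as the horizon grows (Corollary 1).
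- **The direction of replay has identifiable causes.** Intrinsic noise with uniform costs cannot transmit the direction of behavior (Corollary 2). For diffusive behavior, sensory noise transmits it, and on a ring a peak in cost can reverse it (Corollaries 3 and 4).

Several ingredients have precedents. Expanding a loss in the noise goes back at least to Bishop (1995). One-step denoising is known to recover the score (Miyasawa, 1961; Alain & Bengio, 2014), and our limiting loss generalizes the score matching objective of Hyvärinen (2005). A half-strength score appears by design in the sampler of Hyvärinen (2024). Diffusion along a given attractor is analyzed by Burak & Fiete (2012). Attractor landscapes adapted to noise or to priors are studied by Kilpatrick et al. (2013), Xiong & Wei (2022) and Eissa & Kilpatrick (2023).

## 2 Mathematical Results

### 2.1 Setup and variables

The animal's state $(s_t)_{t\in\mathbb Z}$ is a stationary process on a flat $d$-dimensional torus $\mathbb T$, with marginal density $p$. The target code is a smooth embedding $f:\mathbb T\to\mathbb R^N$ whose Jacobian satisfies $J^\top J=I$. Thus the code resolves all positions and directions equally well.

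Write $\mathcal M=f(\mathbb T)$ and $P_x^\perp=I-J(x)J(x)^\top$. Fix a closed tubular neighborhood $\Omega$ of $\mathcal M$ on which the nearest-point decoder $\operatorname{pos}:\Omega\to\mathbb T$ is smooth.

A network is an update map $F:\mathbb R^N\times\mathbb T\to\mathbb R^N$. It evolves by

$$
r_0=f(s_0)+\sigma\eta_0,\qquad r_{t+1}=F(r_t,y_t)+\sigma\eta_{t+1},\qquad y_t=s_{t+1}-s_t+\sigma\xi_t. \tag{1}
$$

The intrinsic noises $\eta_t\sim\mathcal N(0,\alpha I_N)$ and sensory noises $\xi_t\sim\mathcal N(0,\beta I_d)$ are independent of each other and of behavior. We take $\alpha>0$, $\beta\ge0$ and $\alpha+\beta=1$. The loss is

$$
\mathcal L(F)=\sum_{k\ge1}\lambda_k\,\mathbb E\big[w(s_k)\,|r_k-f(s_k)|^2\big], \tag{2}
$$

where the smooth function $w>0$ gives the cost of an error at each location. Errors are measured in neural space, as in the denoising term of Krishna et al. We treat two settings.

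- **(A) Fixed horizon.** Here $\lambda_k=1/n$ for $k\le n$ and $\lambda_k=0$ otherwise, and $(s_0,\dots,s_n)$ has a smooth positive density. Behavior need not be Markov.
- **(B) Random landmarks.** Here $\lambda_k=(1-\gamma)\gamma^{k-1}$ with $0\le\gamma<1$, and behavior is Markov with a smooth positive transition density $q(s,s')$. Then (2) is the long-run average error when a landmark resets the network with probability $1-\gamma$ after each step. The mean horizon is $\tau=1/(1-\gamma)$.

The *plain integrator* $F_0$ equals $f(\operatorname{pos}(r)+y)$ for $r\in\Omega$ and zero elsewhere. Fix an integer $m\ge100(d+4)$ and a constant $C_0>\|F_0\|_{C^m(\Omega\times\mathbb T)}$. Let $\mathcal F$ consist of all measurable $F$ with $|F|\le C_0$ and $\|F\|_{C^m(\Omega\times\mathbb T)}\le C_0$. We call a family $F_\sigma\in\mathcal F$ **optimal** if

$$\mathcal L(F_\sigma)\le\inf_{\mathcal F}\mathcal L+\sigma^5 .$$

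In **quiescence**, the movement $s_{t+1}-s_t$ is set to zero and both noise variances are multiplied by $\kappa>0$. Unchanged noise corresponds to $\kappa=1$.

For a $C^1$ field $A:\mathbb T\times\mathbb T\to\mathbb R^d$, write $A_t=A(s_t,s_{t+1})$. Subscripts 1 and 2 on derivatives refer to the two arguments. The limiting loss is

$$
Q(A)=\sum_k\lambda_k\,\mathbb E\,w(s_k)\Big[\Big|\sum_{t=0}^{k-1}A_t\Big|^2+2\sum_{t=0}^{k-1}\big((t+\alpha)\operatorname{div}_1A_t+(t+1)\operatorname{div}_2A_t\big)\Big]. \tag{3}
$$

**Theorem 1.** *In setting (A) or (B), $Q$ has a unique minimizer $A^*$, which is smooth. Every optimal family has the following properties as $\sigma\to0$, with all other parameters fixed.*

*(i) Uniformly over $y\in\mathbb T$ and over $r$ within $2\sigma\log(1/\sigma)$ of $\mathcal M$, with $x=\operatorname{pos}(r)$,*

$$
\operatorname{dist}(F_\sigma(r,y),\mathcal M)=O(\sigma^2),\qquad \operatorname{pos}F_\sigma(r,y)=x+y+\sigma^2A^*(x,x+y)+O(\sigma^{2.4}).
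$$

*(ii) In quiescence, started from $f(x_0)+\sigma\eta_0$, the process $r_{\lfloor t/\sigma^2\rfloor}$ converges in law on bounded time intervals to $f(X_t)$, where*

$$
dX_t=\mu(X_t)\,dt+\sqrt\kappa\,dB_t,\qquad X_0=x_0,\qquad \mu(s)=A^*(s,s).
$$

*(iii) Let $\tilde p$ be the stationary density of $X$. If $\sigma^2t_\sigma\to\infty$ and $t_\sigma$ is at most a fixed power of $1/\sigma$, then the law of $r_{t_\sigma}$ converges to the image of $\tilde p$ under $f$.*

In setting (B), define

$$
\ell(s)=q(s,s),\qquad \nu(s)=(\nabla_2\log q)(s,s),\qquad U(s)=w(s)+(1-\gamma)\sum_{j\ge1}\gamma^j\,\mathbb E[w(s_j)\mid s_0=s].
$$

These are the likelihood of standing still, the preferred direction of small movements, and the present plus discounted future cost.

**Theorem 2.** *In setting (B), the offline drift is*

$$
\boxed{\ \mu=\alpha\,\frac wU\,\nabla\log(pw)+\beta\,(\nu+\nabla\log U)+(\tau-\beta)\,\nabla\log\ell .\ } \tag{4}
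$$

We first show that an optimal network is close to $F_0$ and that its loss at order $\sigma^4$ is governed by $Q$. We then minimize $Q$. Finally, we remove the input.

### 2.2 Deriving the limiting loss

**Conventions.** Put $R=\log(1/\sigma)$. We write $X\lesssim Y$ or $X=\tilde O(Y)$ when $|X|\le\sigma^{-o(1)}Y$. The $o(1)$ may depend on the family of networks, but is uniform in time, behavior and noise.

Choose $n_\sigma=\lceil CR\rceil$ so that $\sum_{k>n_\sigma}k^2\lambda_k\le\sigma^{10}$. Since $F$ is bounded, later times are negligible. Pathwise estimates are made on the event that $|\eta_t|,|\xi_t|\le R$ for all $t\le n_\sigma$. Its complement has probability smaller than every power of $\sigma$ and is also negligible.

Let $z_t=r_t-\sigma\eta_t$. Replacing $r_k$ by $z_k$ in (2) changes the loss by a constant independent of $F$, and we make this replacement. We write $\mathbb E_\eta$ for expectation over both noises with behavior fixed. Set

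$$
J_t=J(s_t),\qquad u_t=J_t^\top\eta_t,\qquad e_k=\sum_{t<k}(u_t+\xi_t),\qquad \hat e_t=e_t+u_t .
$$

For $t<k$, the covariances of $u_t$, $\hat e_t$ and $e_{t+1}$ with $e_k$ are $\alpha I$, $(t+\alpha)I$ and $(t+1)I$, respectively.

On bounded subsets of $C^{m-2}(\mathbb T\times\mathbb T)$ we have

$$
\|g\|_{C^2}\le C\|g\|_2^{0.99}. \tag{5}
$$

Indeed, Sobolev embedding and Hölder's inequality for Fourier coefficients give $\|g\|_{C^2}\le C\|g\|_{H^{d+3}}\le C\|g\|_2^{1-\vartheta}\|g\|_{H^{m-2}}^{\vartheta}$, where $\vartheta=(d+3)/(m-2)\le0.01$.

**Optimal networks form an attractor.** Define

$$g_0(x,y)=F(f(x),y)-f(x+y),\qquad g_1(x,y)=\partial_rF(f(x),y)P_x^\perp .$$

**Lemma 1.** *For an optimal family, $\|g_0\|_2^2+\sigma^2\|g_1\|_2^2\lesssim\sigma^{2.97}$.*

*Proof.* First consider any family in $\mathcal F$ with $\|g_0\|_{C^1}\lesssim\sigma^{0.99}$. Let $M_t$ and $M_t'$ be the derivatives of $F$ in $r$ and $y$ at $(f(s_t),s_{t+1}-s_t)$. Differentiating $g_0$ shows that $M_tJ_t$ and $M_t'$ both equal $J_{t+1}+\tilde O(\sigma^{0.99})$.

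Let $\Lambda=\max(1,\sup_{x,y}\|\partial_rF(f(x),y)\|_{\rm op})$, and take $1\le n'\le n_\sigma$ with $\Lambda^{n'}\lesssim1$. The residual $\rho_t=z_t-f(s_t)$ satisfies

$$
\rho_{t+1}=g_0(s_t,s_{t+1}-s_t)+M_t(\rho_t+\sigma\eta_t)+\sigma M_t'\xi_t+O(|\rho_t|^2+\sigma^2R^2).
$$

By induction, for $k\le n'$ we have $|\rho_k|\lesssim\sigma^{0.99}$. Moreover, $\rho_k$ is within $\tilde O(\sigma^{1.98})$ of the solution of this recursion without its remainder.

Given behavior, that solution has three orthogonal parts: a constant, a linear function of the $P_{s_t}^\perp\eta_t$, and a linear function of the $(u_t,\xi_t)$. The last part is $\sigma J_ke_k+\tilde O(\sigma^{1.99})$. Hence

$$
\mathbb E_\eta|\rho_k|^2\ge\sigma^2dk+\mathbf 1_{k=1}\big(|g_0|^2+\alpha\sigma^2|g_1|^2\big)(s_0,s_1-s_0)-\tilde O(\sigma^{2.97}), \tag{6}
$$

where $|g_1|$ is the Frobenius norm. For $F_0$ we have $g_0=g_1=0$ and $\Lambda=1$, and the first two parts vanish. Therefore

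$$\mathcal L(F_0)=\sigma^2d\,\mathbb E[w(s_0)]\sum_kk\lambda_k+\tilde O(\sigma^{2.97}).$$

An optimal family thus has loss $O(\sigma^2)$. Since $\rho_1=g_0+\tilde O(\sigma)$ and the density of $(s_0,s_1)$ is bounded below, $\|g_0\|_2\lesssim\sigma$. By (5), the preceding analysis applies. Comparing (6) with $\mathcal L(F_0)$ gives

$$
\|g_0\|_2^2+\sigma^2\|g_1\|_2^2\le C\sigma^2\sum_{k>n'}k\lambda_k+\tilde O(\sigma^{2.97}).
$$

We use this twice. Since $\Lambda$ is bounded, we may take $n'=\lfloor\sqrt R\rfloor$. This gives $\|g_1\|_2\to0$, so $\|g_1\|_\infty\to0$ by (5). Now

$$\partial_rF(f(x),y)=J(x+y)J(x)^\top+g_1+\tilde O(\sigma^{0.99}),$$

so $\Lambda\to1$. We may therefore take $n'=n_\sigma$, which proves the lemma. ∎

**Coordinates near the attractor.** For $x,x'\in\mathbb T$ and $v\in\mathbb R^N$ with $|P_x^\perp v|$ below a small fixed constant, set

$$
z=F\big(f(x)+P_x^\perp v,\;x'-x\big),\qquad G(x,x',v)=\big(\operatorname{pos}z-x',\ z-f(\operatorname{pos}z)\big).
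$$

This is well defined because $\|g_0\|_\infty\to0$. We identify the first component with its small representative in $\mathbb R^d$. Extend $G$ to all $v$ by a fixed smooth cutoff in $|P_x^\perp v|$, and rescale:

$$\mathsf G=(\mathsf a,\mathsf h),\qquad \mathsf G(x,x',\zeta)=G(x,x',\sigma\zeta).$$

Thus $\mathsf a$ is the displacement along the attractor and $\mathsf h$ is the displacement off it. Both depend on $\zeta$ only through $P_x^\perp\zeta$.

Let $(\bar a,\bar h)(x,x')=\mathbb E_\eta\mathsf G(x,x',\eta_0)$ and $\|\mathsf G\|^2=\iint\mathbb E_\eta|\mathsf G(x,x',\eta_0)|^2\,dx\,dx'$. Let $[\mathsf G]$ be the $C^2$ norm in all variables on $\{|\zeta|\le2R\}$. Then

$$
[\mathsf G]\lesssim(\|\mathsf G\|+\sigma^3)^{0.99}. \tag{7}
$$

To see this, expand $\mathsf G$ to degree two in $\zeta$. The remainder is $\tilde O(\sigma^3)$ in both norms. All norms on quadratic polynomials are equivalent, so each coefficient has $L^2$ norm $\lesssim\|\mathsf G\|+\sigma^3$. The coefficients are bounded in $C^{m-2}$, and (5) gives (7). The same argument applies after subtracting $\sigma^2$ times a fixed smooth function of $(x,x')$.

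Put $\delta=\sigma^2+[\mathsf G]$. Since $|G|\le C(|g_0|+|g_1||v|+|v|^2)$, Lemma 1 and (7) give, for an optimal family,

$$
\|\mathsf G\|\lesssim\sigma^{1.48},\qquad\delta\lesssim\sigma^{1.46}. \tag{8}
$$

**The fourth-order expansion.** Let $\nabla^2f$ be the componentwise Laplacian. For $Z:\mathbb T\times\mathbb T\to\mathbb R^N$ define

$$
Q^\perp(Z)=\sum_k\lambda_k\mathbb E\,w(s_k)\Big[|Z_{k-1}|^2-k\langle\nabla^2f(s_k),Z_{k-1}\rangle+2\alpha\sum_{t=1}^{k-1}\langle\nabla^2f(s_t),Z_{t-1}\rangle\Big].
$$

A subscript $t$ on $\mathsf G,\mathsf a,\mathsf h$ or their derivatives means evaluation at $(s_t,s_{t+1},\eta_t)$.

**Lemma 2.** *If $\delta\le\sigma^{1.4}$, then*

$$
\mathcal L(F)-\mathcal L(F_0)=\sigma^4Q(\bar a/\sigma^2)+\sigma^4Q^\perp(\bar h/\sigma^2)+\mathcal V+\tilde O(\delta^3/\sigma),
$$

*where*

$$\mathcal V=\sum_k\lambda_k\mathbb E\,w(s_k)\Big[\sum_{t<k}|\mathsf a_t-\bar a_t|^2+|\mathsf h_{k-1}-\bar h_{k-1}|^2\Big].$$

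*Proof.* Fix the behavior path. We repeatedly use $\sigma^2\le\delta\le\sigma^{1.4}$.

*Step 1: geometry.* Let $S_x(v)$ be the matrix with entries $\langle\partial_i\partial_jf(x),v\rangle$. Differentiating $J^\top J=I$ shows that each $\partial_i\partial_jf$ is normal to $\mathcal M$. Hence $S_x(v)$ depends only on $P_x^\perp v$, and

$$|f(x+u)-f(x)|^2=|u|^2+O(|u|^4).$$

The displacement $\Pi(x,v)=\operatorname{pos}(f(x)+v)-x$ solves $J(x+\Pi)^\top(f(x)+v-f(x+\Pi))=0$. Expanding this equation gives

$$
\Pi(x,v)=J(x)^\top v+S_x(v)J(x)^\top v+O(|v|^3),\qquad\partial_x\Pi(x,v)=S_x(v)+O(|v|^2). \tag{9}
$$

These are Taylor expansions of smooth functions and may be differentiated. Write $S_t=S_{s_t}$.

*Step 2: the trajectory.* Put $x_t=\operatorname{pos}z_t$, $H_t=z_t-f(x_t)$ and

$$\hat x_t=\operatorname{pos}r_t=x_t+\Pi(x_t,H_t+\sigma\eta_t).$$

Then $r_t=f(\hat x_t)+\sigma P_{\hat x_t}^\perp\zeta_t$, where $\zeta_t=\eta_t+H_t/\sigma+\sigma^{-1}P^\perp_{\hat x_t}(f(x_t)-f(\hat x_t))$. The update is exactly

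$$
(x_{t+1}-\hat x_t-y_t,\ H_{t+1})=\mathsf G(\hat x_t,\hat x_t+y_t,\zeta_t).
$$

The last term in $\zeta_t$ is $O(\sigma R^2)$ whenever $|H_t|\le\delta$. Induction therefore gives $|\zeta_t|\le2R$ and $|H_t|\le\delta$. Summing the increments gives $x_t-s_t=\tilde O(\sigma)$. Substituting this into (9) yields

$$
\begin{gathered}
x_t=s_t+\sigma e_t+\tilde O(\delta),\qquad \hat x_t=s_t+\sigma\hat e_t+\tilde O(\delta),\\
\zeta_t=\eta_t+H_t/\sigma+\tfrac\sigma2\,\partial^2f(s_t)[u_t,u_t]+\tilde O(\sigma^2).
\end{gathered} \tag{10}
$$

In particular $\zeta_t-\eta_t=\tilde O(\delta/\sigma)$. Taylor expansion now gives

$$
\mathsf G(\hat x_t,\hat x_t+y_t,\zeta_t)=\mathsf G(s_t,s_{t+1},\zeta_t)+\sigma(\partial_1\mathsf G_t\,\hat e_t+\partial_2\mathsf G_t\,e_{t+1})+\tilde O(\delta^2). \tag{11}
$$

More coarsely, this equals $\mathsf G_t+\tilde O(\delta^2/\sigma)$.

Let $x_t^0$ be the position of $F_0$ driven by the same noise, and put $D_t=x_t-x_t^0$. By (9),

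$$
x_k^0-s_k=\sigma e_k+\sigma^2\sum_{t<k}S_t(\eta_t)\hat e_t+\tilde O(\sigma^3), \tag{12}
$$

$$
D_{t+1}=(I+\sigma S_t(\eta_t))D_t+\mathsf a(\hat x_t,\hat x_t+y_t,\zeta_t)+\sigma S_t(H_t)u_t+\tilde O\big(\sigma^2(\delta+|D_t|)\big). \tag{13}
$$

Since $(1+C\sigma R)^{n_\sigma}\to1$, we obtain

$$
D_k=\sum_{t<k}\mathsf a_t+\tilde O(\delta^2/\sigma),\qquad H_k=\mathsf h_{k-1}+\tilde O(\delta^2/\sigma). \tag{14}
$$

*Step 3: the cross term.* Consider the reflection that changes the sign of every $u_t$ and $\xi_t$ and fixes every $P_{s_t}^\perp\eta_t$. It preserves the noise law and the truncation event. Decompose random variables into even and odd parts under this reflection.

By (10), the odd part of $\mathsf G(s_t,s_{t+1},\zeta_t)$ is at most $C\delta\,(|H_t^{\rm odd}|/\sigma+\tilde O(\sigma^2))$. Equation (11) then gives

$$|H_{t+1}^{\rm odd}|\le C(\delta/\sigma)|H_t^{\rm odd}|+\tilde O(\sigma\delta).$$

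Thus $H_t^{\rm odd}=\tilde O(\sigma\delta)$, and the odd part of $\mathsf G(s_t,s_{t+1},\zeta_t)$ is $\tilde O(\delta^2)$. Because $S_t(\eta_t)$ is even, taking odd parts in (13) gives

$$
D_k^{\rm odd}=\sigma\sum_{t<k}\Theta_t^{\rm odd}+\tilde O(\delta^2),\qquad \Theta_t=\partial_1\mathsf a_t\,\hat e_t+\partial_2\mathsf a_t\,e_{t+1}+S_t(\mathsf h_{t-1})u_t,
$$

where $\mathsf h_{-1}=\bar h_{-1}=0$. Both explicit terms in (12) are odd, so

$$
\mathbb E_\eta\langle D_k,x_k^0-s_k\rangle=\sigma^2\sum_{t<k}\mathbb E_\eta\langle\Theta_t,e_k\rangle+\tilde O(\sigma\delta^2). \tag{15}
$$

The variables $\partial_2\mathsf a_t$ and $\mathsf h_{t-1}$ depend only on normal noise. Differentiating $\mathsf a(x,x',\zeta)=\mathsf a(x,x',P_x^\perp\zeta)$ shows that $\partial_1\mathsf a_t$ is affine in $u_t$, with coefficients that depend only on normal noise. Its linear part has mean zero, and contributes to (15) only a third Gaussian moment, which vanishes. Consequently

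$$
\mathbb E_\eta\langle\Theta_t,e_k\rangle=(t+\alpha)\operatorname{div}_1\bar a_t+(t+1)\operatorname{div}_2\bar a_t+\alpha\langle\nabla^2f(s_t),\bar h_{t-1}\rangle. \tag{16}
$$

*Step 4: the loss.* Since $H_k$ is normal at $x_k$, Step 1 and (10) give

$$
|z_k-f(s_k)|^2-|f(x_k^0)-f(s_k)|^2=|D_k|^2+2\langle D_k,x_k^0-s_k\rangle+|H_k|^2-\sigma^2e_k^\top S_k(H_k)e_k+\tilde O(\sigma\delta^2).
$$

Insert (14)–(16). Given behavior, the $\mathsf a_t$ are independent, and $\mathsf h_{k-1}$ is independent of $e_k\sim\mathcal N(0,kI)$. Hence

$$
\mathbb E_\eta\Big|\sum_{t<k}\mathsf a_t\Big|^2=\Big|\sum_{t<k}\bar a_t\Big|^2+\sum_{t<k}\mathbb E_\eta|\mathsf a_t-\bar a_t|^2,\qquad \mathbb E_\eta\, e_k^\top S_k(\mathsf h_{k-1})e_k=k\langle\nabla^2f(s_k),\bar h_{k-1}\rangle .
$$

Every error is $\tilde O(\delta^3/\sigma)$. Multiplying by $\lambda_kw(s_k)$, averaging over behavior and summing proves the lemma. ∎

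### 2.3 Optimizing the limiting loss

The quadratic parts of $Q$ and $Q^\perp$ are sums of squares, and their $k=1$ terms dominate the squared $L^2$ norm. Any critical point $A^*$ of $Q$ therefore satisfies

$$
Q(A)-Q(A^*)\ge c\|A-A^*\|_2^2 \tag{17}
$$

for some $c>0$, and likewise for $Q^\perp$. It suffices to find smooth critical points.

In both settings,

$$Q^\perp(Z)=\iint\big(c_1|Z|^2-2c_2\langle\nabla^2f(x'),Z\rangle\big)\,dx\,dx'$$

with smooth coefficients $c_1>0$ and $c_2$. Its minimizer $Z^*=(c_2/c_1)\nabla^2f(x')$ is smooth and normal at $x'$.

**Setting (A).** Integration by parts gives $Q(A)=\langle A,KA\rangle-2\langle g,A\rangle$, where $g$ is smooth and $K$ is bounded, symmetric and coercive on $L^2$. Set $A^*=K^{-1}g$. Grouping pairs of times as equal, adjacent or further apart shows that

$$
KA(x,x')=c_3A(x,x')+\int k_1(x,x',v)A(x',x'+v)\,dv+\int k_2(x,x',v)A(x-v,x)\,dv+K_3A(x,x').
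$$

Here $c_3>0$, $k_1$ and $k_2$ are smooth, and $K_3$ has a smooth kernel.

Let $\mathcal T_u$ translate both arguments by $u$. Conjugating $K$ by $\mathcal T_u$ only translates its smooth coefficients. Hence $u\mapsto\mathcal T_uA^*=(\mathcal T_uK\mathcal T_{-u})^{-1}\mathcal T_ug$ is a smooth map into $L^2$. Thus all $x$-derivatives of $A^*(x,x+v)$ lie in $L^2$, which makes both single integrals smooth in $(x,x')$. Solving $KA^*=g$ for the term $c_3A^*$ shows that $A^*$ is smooth.

**Setting (B) and proof of Theorem 2.** Let $\mathcal P$ be the transition operator, and put $W=(1-\gamma)\sum_{j\ge0}\gamma^j\mathcal P^jw$. Then $U=w+\gamma\mathcal PW=W+\gamma w$. Summing (3) with the Markov property and stationarity gives

$$
\frac{Q(A)}\tau=\mathbb E\,W(s_1)\Big[|A_0|^2+2\sum_{j\ge1}\gamma^j\langle A_0,A_{-j}\rangle+2(\tau-\beta)\operatorname{div}_1A_0+2\tau\operatorname{div}_2A_0\Big].
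$$

Write $(s,s')=(s_0,s_1)$. After integration by parts, the first variation vanishes when

$$
W(s')\big(A+\Psi(s)\big)+\Phi(s')=W(s')\big[(\tau-\beta)\nabla_1\log(p(s)q)+\tau\nabla_2\log q\big]+\tau\nabla W(s'). \tag{18}
$$

Here $\Psi(s)=\sum_{j\ge1}\gamma^j\mathbb E[A_{-j}\mid s_0=s]$ collects the past, and $\Phi(s')=\sum_{j\ge1}\gamma^j\mathbb E[W(s_{j+1})A_j\mid s_1=s']$ collects the future. Since $\gamma<1$, they are the unique bounded solutions of

$$
\Psi(s')=\gamma\,\mathbb E[A+\Psi(s)\mid s'],\qquad\Phi(s)=\gamma\,\mathbb E[W(s')A+\Phi(s')\mid s]. \tag{19}
$$

We claim that (18) and (19) are solved by

$$
\begin{aligned}
\chi&=\tau\Big[\beta\nabla\log U+\alpha\frac wU\nabla\log(pw)-\alpha\nabla\log p\Big],\\
A^*(s,s')&=\alpha\nabla\log p(s)+(\tau-\beta)\nabla_1\log q+\tau\nabla_2\log q+\chi(s')-\gamma\chi(s),\\
\Psi&=\gamma(\tau\nabla\log p+\chi),\qquad\Phi=\tau\nabla W-W\chi .
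\end{aligned}
$$

Since $\alpha+\gamma\tau=\tau-\beta$, we have

$$A^*+\Psi(s)=(\tau-\beta)\nabla_1\log(p(s)q)+\tau\nabla_2\log q+\chi(s').$$

This gives (18). It also gives the first equation in (19), because $\mathbb E[\nabla_1\log(p(s)q)\mid s']=0$ and $\mathbb E[\nabla_2\log q\mid s']=\nabla\log p(s')$.

For the second equation, use

$$\mathbb E[W(s')\nabla_1\log q\mid s]=\nabla\mathcal PW,\qquad \mathbb E[W(s')\nabla_2\log q\mid s]=-\mathcal P\nabla W.$$

With $Y=\gamma\mathcal PW=U-w$, the equation becomes

$$\tau\nabla W-W\chi=Y(\alpha\nabla\log p-\gamma\chi)+(\tau-\beta)\nabla Y.$$

Now $W-\gamma Y=U/\tau$ and $\tau(W-Y)=w$, so this is equivalent to

$$U\chi/\tau=\alpha\nabla w+\beta\nabla U-\alpha(U-w)\nabla\log p,$$

which is the definition of $\chi$. Thus $A^*$ is a smooth critical point. Setting $s'=s$ gives (4). ∎

**Proof of Theorem 1(i).** For $r\in\Omega$, put $x=\operatorname{pos}r$ and $x'=x+y$, and define

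$$F^*(r,y)=f(x')+\sigma^2\big[J(x')A^*(x,x')+Z^*(x,x')\big].$$

Set $F^*=0$ elsewhere. For small $\sigma$, $F^*\in\mathcal F$. Where the cutoff equals 1, its coordinates are $\sigma^2(A^*,Z^*)+O(\sigma^4)$ in $C^2$ and do not depend on $\zeta$. Lemma 2 gives

$$\mathcal L(F^*)-\mathcal L(F_0)=\sigma^4\big(Q(A^*)+Q^\perp(Z^*)\big)+\tilde O(\sigma^5).$$

Now take an optimal family and let $\varepsilon=\|\mathsf G-\sigma^2(A^*,Z^*)\|$. Lemma 2 applies by (8). Inequality (17) and its analogue for $Q^\perp$ control the mean of $\mathsf G$, and the $k=1$ term of $\mathcal V$ controls its variance. Therefore

$$\sigma^5\ge\mathcal L(F_\sigma)-\mathcal L(F^*)\ge c\varepsilon^2-\tilde O(\delta^3/\sigma).$$

By (7), $\delta\lesssim(\varepsilon+\sigma^2)^{0.99}$. Hence

$$\varepsilon^2\lesssim\sigma^{4.94}+\varepsilon^2\cdot\varepsilon^{0.97}/\sigma .$$

By (8), $\varepsilon^{0.97}/\sigma\lesssim\sigma^{0.43}$, so the last term can be absorbed on the left. Thus $\varepsilon\lesssim\sigma^{2.47}$. Applying (7) once more gives $[\mathsf G-\sigma^2(A^*,Z^*)]\lesssim\sigma^{2.44}$, which implies (i). ∎

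### 2.4 Emergent offline dynamics

**Proof of Theorem 1(ii) and (iii).** Condition each offline noise vector to have norm at most $R$. Over polynomially many steps, this changes the law by $o(1)$ in total variation.

By (i) and induction, $z_t$ then remains within $O(\sigma^2)$ of $\mathcal M$. Combining (i) with (9), and writing $J=J(x_t)$,

$$
x_{t+1}-x_t=\sigma(J^\top\eta_t+\xi_t)+\sigma^2S_{x_t}(\eta_t)J^\top\eta_t+\sigma^2\mu(x_t)+O(\sigma^{2.4}).
$$

The first two terms have conditional mean zero, by reflection of the tangential and sensory noise. Uniformly, the increment has conditional mean $\sigma^2\mu(x_t)+o(\sigma^2)$, conditional covariance $\sigma^2\kappa I+o(\sigma^2)$, and size $o(1)$. These conditions imply convergence to the diffusion with those coefficients whenever its martingale problem is well posed (Ethier & Kurtz, 1986, Theorem 7.4.1). This holds because $\mu$ is smooth, proving (ii).

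The argument applies to any convergent sequence of initial states within $O(\sigma^2)$ of $\mathcal M$. By compactness, convergence at a fixed rescaled time $T_0$ is uniform over such states. Apply this to the last $\lfloor T_0/\sigma^2\rfloor$ steps before $t_\sigma$. A nondegenerate diffusion on a torus approaches its stationary law uniformly in its starting point, so letting $T_0\to\infty$ proves (iii). ∎

We can now identify the sampled distribution.

**Corollary 1.** *In setting (B), let $w\equiv1$, and suppose that $\beta=0$ or that behavior is reversible. Then*

$$
\tilde p^{\,\kappa}\propto p^{\theta}\,\ell^{\,2\tau-\beta},\qquad\theta=1+\frac{\alpha}{2\tau-1}.
$$

*Thus $\tilde p=p$ if and only if $p^{\theta-\kappa}\ell^{2\tau-\beta}$ is constant. Moreover, for any fixed $\alpha,\gamma,\kappa$, every pair of smooth positive densities occurs as $(p,\tilde p)$ for some reversible behavior.*

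*Proof.* Here $U=1+\gamma$. In the reversible case, differentiating the detailed balance relation on the diagonal gives $\nu=\frac12\nabla\log(p\ell)$. In either case, (4) becomes $2\mu=\nabla\log(p^\theta\ell^{2\tau-\beta})$, which proves the formula.

For the last claim, it suffices to realize any $p$ together with $\ell\propto\ell_0$, for any smooth $\ell_0>0$. Choose $c$ so large that $\phi=cp\ell_0-p^2>0$. Let $\psi\ge0$ be an even smooth bump with $\psi(0)=1$, and set

$$j_\epsilon(s,s')=\sqrt{\phi(s)\phi(s')}\,\psi\big((s-s')/\epsilon\big).$$

Its marginal $m_\epsilon$ is uniformly $O(\epsilon^d)$.

Let $k$ be an even smooth probability density on $\mathbb T$ with $k(0)=0$. The Fourier multipliers $1+\hat k$ are bounded away from zero. Hence $g+k*g=m_\epsilon$ has a solution with $\|g\|_2=O(\epsilon^d)$. The equation itself shows that $g$ is smooth and uniformly $O(\epsilon^d)$. For small $\epsilon$,

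$$p(s)q(s,s')=p(s)p(s')+j_\epsilon(s,s')-\big(g(s)+g(s')\big)k(s-s')$$

is symmetric and positive, with marginal $p$ and diagonal $cp\ell_0$. ∎

If $\ell$ is constant, sampling is faithful at $\kappa=\theta$. For $\tau=1$ and $\beta=0$, this recovers the noise doubling of Krishna et al. For $\tau=100$, the required factor is at most $1+1/199$.

The factor involving $\ell$ has a simple meaning. Zero input is evidence that the animal is standing still, so an optimal network shifts its estimate toward places where that is likely. A denoiser that cannot see the input misses this effect.

**Corollary 2.** *In setting (A) or (B), with $\beta=0$ and $w\equiv1$, a behavior and its time reversal produce the same offline diffusion.*

*Proof.* Put $A^{\rm rev}(s,s')=A(s',s)$. By stationarity, reversing behavior and replacing $A$ with $A^{\rm rev}$ preserves each $\mathbb E|\sum_{t<k}A_t|^2$. When $\alpha=1$, the linear part of (3) is a multiple of $\mathbb E(\operatorname{div}_1+\operatorname{div}_2)A_0$, which is also preserved. The two minimizers are therefore $A^*$ and $(A^*)^{\rm rev}$, and they agree on the diagonal. ∎

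## 3 Task Setup

To study sequential replay, we let the animal follow

$$ds=b(s)\,dt+dB,\qquad L=\tfrac12\nabla^2+b\cdot\nabla,$$

with an arbitrary smooth drift $b$. The time reversal of this process has generator $L^\dagger=\frac12\nabla^2+(\nabla\log p-b)\cdot\nabla$.

The network is updated at intervals $\Delta t$. Landmarks arrive with mean spacing $T$, so $\gamma=e^{-\Delta t/T}$. Noise is unchanged offline, so $\kappa=1$. We take $\sigma\to0$ first and then $\Delta t\to0$.

Let $V=\frac12(|b|^2+\operatorname{div}b)$. This is the Onsager–Machlup cost per unit time of a motionless path (Dürr & Bach, 1978). The short-time heat kernel expansion (Berline et al., 1992, Theorems 2.26 and 2.30) states that

$$
q(s,s')=(2\pi\Delta t)^{-d/2}e^{-|s'-s|^2/(2\Delta t)}\big(q_0(s,s')+\Delta t\,q_1(s,s')+O(\Delta t^2)\big).
$$

It holds uniformly on the diagonal together with first spatial derivatives. Its coefficients satisfy

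$$\log q_0(s,s')=\int_0^1b\big(s+u(s'-s)\big)\cdot(s'-s)\,du,\qquad q_1(s,s)=-V(s).$$

Hence $\nu\to b$ and $(\tau-\beta)\nabla\log\ell\to-T\nabla V$ uniformly. The sum defining $U$ is a Riemann sum, so $U\to w+W_T$ in $C^1$, where

$$W_T=\frac1T\int_0^\infty e^{-t/T}e^{tL}w\,dt.$$

By Theorem 2, the offline drift converges uniformly to

$$
\mu_T=\frac{\alpha w}{w+W_T}\nabla\log(pw)+\beta\big(b+\nabla\log(w+W_T)\big)-T\nabla V. \tag{20}
$$

## 4 Task Results

**Spatial position estimation.** With uniform costs, the offline process is built from the waking process and its reversal.

**Corollary 3.** *In the limit of Section 3, with $w\equiv1$, the offline generator is*

$$
\boxed{\ \mathcal G=\Big(\beta+\frac\alpha2\Big)L+\frac\alpha2L^\dagger-T\,\nabla V\cdot\nabla .\ }
$$

*For $T>0$, its stationary density $\tilde p$ equals $p$ if and only if $V$ is constant. In general,*

$$\int\tilde p\,\Big|\nabla\log\frac{\tilde p}{p}\Big|^2\le4T^2\int\tilde p\,|\nabla V|^2 .$$

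*For every $T$ and every closed loop, $\oint\mu_T\cdot ds=\beta\oint b\cdot ds$.*

*Proof.* Equation (20) reduces to $\mu_T=\frac\alpha2\nabla\log p+\beta b-T\nabla V$. This gives the generator and the loop identity.

Both $L$ and $L^\dagger$ preserve $p$. Therefore $\mathcal G$ preserves $p$ exactly when $\operatorname{div}(p\nabla V)=0$. Multiplying by $V$ and integrating shows that this forces $\nabla V=0$.

For the inequality, let $g=\tilde p/p$. Using $\int p\,Lg=\int p\,L^\dagger g=0$, we find

$$0=\int\tilde p\,\mathcal G\log g=-\frac12\int\tilde p\,|\nabla\log g|^2-T\int\tilde p\,\nabla V\cdot\nabla\log g .$$

The Cauchy–Schwarz inequality completes the proof. ∎

Intrinsic noise thus contributes equal parts of forward and reversed behavior, while sensory noise contributes forward behavior only. As $T\to0$, the waking distribution is sampled with no change in noise. If also $\alpha\to0$, the network reproduces the entire law of waking trajectories on a slower clock.

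Equation (20) also describes prioritization. For $\beta=0$ and general $w$, the drift tends to $\frac12\nabla\log(pw)$ as $T\to0$. Locations are then sampled in proportion to occupancy times error cost. This resembles the product of need and gain in Mattar & Daw (2018), although our network does no planning.

**Head direction estimation.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, with a constant turning bias $b>0$. The same model describes running on a circular track.

For a unit-noise diffusion with periodic drift $\mu$, the scale function shows that $2\oint\mu$ is the log-odds of completing a forward lap before a backward lap. We call replay *forward* or *reverse* according to its sign. By Corollary 3, with uniform costs the offline log-odds are exactly $\beta$ times the waking log-odds. A goal location can change the sign.

**Corollary 4.** *In the limit of Section 3, on the ring with constant $b>0$, let $w$ be even and strictly decreasing on $[0,\pi]$. Then*

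$$\oint\mu_T=2\pi\beta b-\alpha I,\qquad I=-\oint\frac{w'}{w+W_T}>0 .$$

*Replay is therefore reverse when $\beta/\alpha<I/(2\pi b)$, and forward when $\beta/\alpha>I/(2\pi b)$.*

*Proof.* Both $p$ and $V$ are constant, so the identity follows from (20). It remains to prove $I>0$.

Write $W_T(s)=\oint\varphi(u)w(s+u)\,du$, where $\varphi$ is the density of the displacement at an independent exponential time of mean $T$. On the line, this density is $Ce^{-k_1u}$ for $u>0$ and $Ce^{k_2u}$ for $u<0$, where

$$k_1=\sqrt{b^2+2/T}-b\;<\;k_2=\sqrt{b^2+2/T}+b.$$

Wrapping it around the circle gives, for $0<u<\pi$,

$$
\varphi(u)-\varphi(-u)=C\left[\frac{\sinh k_1(\pi-u)}{\sinh k_1\pi}-\frac{\sinh k_2(\pi-u)}{\sinh k_2\pi}\right]>0 .
$$

The inequality holds because $x\coth kx$ increases in $x$. This makes $\sinh(kx)/\sinh(k\pi)$ decrease in $k$ for $0<x<\pi$.

For $u,s\in(0,\pi)$ we have $\cos(u-s)>\cos(u+s)$, and hence $w(u-s)>w(u+s)$. Therefore

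$$
W_T(-s)-W_T(s)=\int_0^\pi\big(\varphi(u)-\varphi(-u)\big)\big(w(u-s)-w(u+s)\big)\,du>0 .
$$

Pairing $s$ with $-s$ now gives

$$
I=\int_0^\pi|w'(s)|\left[\frac1{w(s)+W_T(s)}-\frac1{w(s)+W_T(-s)}\right]ds>0 .\qquad∎
$$

The mechanism can be read from (20). The network pulls its estimate toward the goal from both sides. A bias acquired on the approach is carried into the costly region, whereas a bias acquired after the goal is cheaper. The optimal backward pull after the goal is therefore stronger than the forward pull before it. Offline, this imbalance drives a current against the direction of behavior.

## 5 Discussion

Within our model, task optimality determines the offline process completely. This supports the proposal of Krishna et al. (2024) that reactivation needs no generative objective, and it changes the predictions of that proposal. Noise doubling belongs to the one-step problem. Longer horizons give increasing weight to places where the animal is likely to be still. Directed replay can also arise from estimation alone, so its presence does not establish that a circuit is a generative model or a planner.

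The results bear on the biased head direction experiment of Krishna et al., in which quiescent activity weakly followed the trained direction. Corollary 3 produces this pattern whenever the velocity signal is noisy. Corollary 2 shows that intrinsic noise with uniform costs cannot produce it in our limit. Their simulations had no explicit sensory noise. Noise in the units that carry velocity might play that role, but we have not tested this.

The scope of the theorems is limited in several ways. They concern minimizers, and do not show that gradient descent finds them. They do not cover learned decoders, non-isometric codes, walls, or nonsmooth updates such as ReLU. Some regularity is unavoidable: when $\beta=0$, zero input has probability zero during waking, so an unrestricted optimal network could do anything offline. Our bound also limits fine-scale wells of the kind studied by Kilpatrick et al. (2013). Finally, replay is slow in the small-noise limit, so the theory does not account for temporal compression.
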